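# THE TRADE-OFF BETWEEN COST AND ACCURACY IN THE TWO-SIDED COMPUTATION OF SPARSE JACOBIAN MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse $m$-by-$n$ Jacobian matrix $J$ can be recovered from two thin products $JV$ and $W^TJ$ supplied by automatic differentiation (AD). Coleman and Verma characterized the row and column partitions that permit this, and showed that substitution amplifies errors by at most $N/2$, where $N=m+n$. We ask how many matrix-vector products are needed to keep the amplification below a prescribed level $A$, allowing any $V,W$ with entries in $[-1,1]$ and any recovery procedure. Consider patterns of degeneracy at most $d$, where $2\le d\le N/2$. Let $A\ge C_0d$ for an absolute constant $C_0$, and put $\ell=\lceil\log N/\log A\rceil$. With errors measured in the Frobenius norm, the worst-case number of products is $\Theta(\ell+d\min\{d,\ell\})$. For entrywise errors the same formula holds when $\ell\ge d$, and it holds within a factor $O(\log d)$ otherwise. We also show that $O(\min\{d^2+\log N,\ d\log N\})$ products make the entrywise amplification an absolute constant.

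**Key words.** sparse Jacobian matrices, automatic differentiation, bicoloring, degeneracy, seed matrices, error amplification

**AMS subject classifications.** 65D25, 65F35, 65F50, 05C15

## 1. Introduction

Newton-type methods for a map $F:\mathbb R^n\to\mathbb R^m$ need its Jacobian matrix $J$ at many points. The forward mode of AD delivers a product $Jv$, and the reverse mode a product $w^TJ$, each for a constant multiple of the cost of evaluating $F$. If the sparsity pattern of $J$ is known, we may therefore look for thin *seed matrices* $V,W$ such that $(JV,W^TJ)$ determines $J$. The computed products contain errors, so two quantities matter: the number of products, and the factor by which recovery amplifies the errors. This paper studies how one can be traded against the other.

Column partitions were introduced by Curtis, Powell, and Reid [4], and two-sided partitions by Coleman and Verma [3] and Hossain and Steihaug [8]. The theorems of [3] describe two regimes. A partition allows direct determination exactly when it is a bipartite path coloring [3, Theorem 3.1], and then errors are not amplified. It allows substitution exactly when it is a bipartite cyclic coloring [3, Theorem 3.2], and then errors grow by a factor of at most $N/2$, where $N=m+n$ [3, Theorem 6.2]. Later work on bicoloring has concentrated on algorithms for finding such colorings [9, 14].

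General real seeds can be much thinner than those given by partitions. For one-sided determination this goes back to Newsam and Ramsdell [16], and the conditioning of the resulting small linear systems is a recognized concern [6, Chapter 8]. The strongest two-sided result known to us is due to Musco and Ramesh [15]. If the pattern has degeneracy $d$, then $d$ products are necessary and, in exact arithmetic, $2d$ Gaussian products suffice. They give no bound on amplification for that method. They also treat a different error model, in which a fixed matrix has entries outside the pattern and the guarantee holds with a given probability over the seeds.

We determine the worst-case trade-off over all seeds with entries in $[-1,1]$ and all recovery procedures. For a target amplification $A\ge C_0d$, and with $\ell=\lceil\log N/\log A\rceil$, the number of products is of order

$$\ell+d\min\{d,\ell\}.$$

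This is exact up to constants in the Frobenius norm. For entrywise errors it is exact when $\ell\ge d$; when $\ell<d$ our upper bound is larger by a factor $O(\log d)$. For entrywise errors we obtain the following consequences.

- On every pattern, $O(d)$ products give amplification $O(N^{3/4})$. Substitution in [3] has the bound $N/2$, uses at least $d$ products, and may need $\Omega(N^{1/3})$ products when $d=2$.
- On every pattern, $O(\min\{d^2+\log N,\ d\log N\})$ products give amplification $O(1)$.
- If $d$ is at most a sufficiently small power of $N$, every method using $O(d)$ products, including that of [15], amplifies errors by a power of $N$ on some pattern.

Section 2 fixes the error model and lists the published tools we use. Section 3 expresses the theorems of [3] in terms of amplification and states the main result. Seeds are constructed in section 4, and lower bounds are proved in section 5. Section 6 combines the two, and section 7 records what remains open.

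## 2. Basics of two-sided determination

Logarithms are to base 2. All implied constants are absolute, and $\|\cdot\|$ is the Euclidean or spectral norm.

A *pattern* is a bipartite graph $\mathcal G$ with at least one edge. Its $N$ vertices are the rows and columns of $J$, and its edges are the positions that may be nonzero. We write $J_{uv}=J_{vu}$ for the entry on edge $uv$, and $\Gamma(u)$ for the set of neighbors of $u$.

The *degeneracy* of $\mathcal G$ is the least $d$ for which the vertices can be ordered so that each has at most $d$ earlier neighbors. Given such an ordering, we direct each edge toward its earlier end. All outdegrees are then at most $d$.

A *scheme* is a pair $V\in[-1,1]^{n\times t_V}$, $W\in[-1,1]^{m\times t_W}$. It uses $K=t_V+t_W$ products. Some bound on the seeds is needed, since otherwise absolute errors could be scaled away. Let $x_v$ be the row of $V$ or $W$ belonging to vertex $v$. The rows of $JV$ and the columns of $W^TJ$ are the vectors

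$$y_u=\sum_{v\in\Gamma(u)}J_{uv}\,x_v. \tag{2.1}$$

**DEFINITION 1.** *The entrywise and Frobenius amplifications of a scheme are*

$$\kappa_\infty=\sup_J\frac{\max_{uv}|J_{uv}|}{\max_u\|y_u\|_\infty},\qquad
\kappa_2=\sup_J\frac{\|J\|_F}{\big(K^{-1}\sum_u\|y_u\|^2\big)^{1/2}},$$

*where $J\neq0$ ranges over the matrices supported on $\mathcal G$.*

Suppose each computed component of $(JV,W^TJ)$ has error at most $\epsilon$. Then a linear procedure recovers every entry of $J$ to within $\kappa_\infty\epsilon$. Indeed, each entry is a functional of norm at most $\kappa_\infty$ on the space of exact data, and it extends to all data by the Hahn–Banach theorem. No procedure can guarantee less, because $J$ and $-J$ are both consistent with zero data when $\max_u\|y_u\|_\infty\le\epsilon$.

Least squares plays the same role for $\kappa_2$, with the squared errors averaged over the $K$ products. We count errors in the products only, and regard the recovery arithmetic as exact.

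Each $y_u$ has at most $K$ components, so

$$K^{-1}\sum_u\|y_u\|^2\le\sum_u\|y_u\|_\infty^2,\qquad\text{and hence}\qquad \kappa_\infty\le\sqrt N\,\kappa_2. \tag{2.2}$$

We use four published results.

**(F1)** [15, Lemma 7]. A scheme that determines every $J$ supported on $\mathcal G$ uses at least as many products as the degeneracy of $\mathcal G$.

**(F2)** (Kashin [10]; see [12]). There is a constant $C_1$ such that, for every $\nu$, some $\nu$-by-$2\nu$ matrix $U$ with orthonormal rows has the following property. Every $z\in\mathbb R^\nu$ equals $Ua$ for some $a$ with $\|a\|_\infty\le C_1\|z\|/\sqrt\nu$.

**(F3)** [5, Theorem II.13], [7, Proposition A.3]. If $Z$ is an $a$-by-$b$ standard Gaussian matrix, $a\ge b\ge2$, and $t\ge1$, then

$$\Pr\{\|Z\|\ge\sqrt a+\sqrt b+t\}\le e^{-t^2/2},\qquad
\Pr\Big\{\sigma_{\min}(Z)\le\frac{a-b+1}{et\sqrt a}\Big\}\le t^{-(a-b+1)}.$$

**(F4)** (Local lemma [13]). Consider finitely many events determined by independent variables. Suppose that, for each event, the events sharing a variable with it, itself included, have probabilities summing to at most $1/4$. Then with positive probability none of the events occurs.

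By (F2) we may design seeds in the Euclidean norm. Given $z_v\in\mathbb R^\nu$ with $\|z_v\|\le1$, choose $x_v\in[-1,1]^{2\nu}$ with $Ux_v=\sqrt\nu\,z_v/C_1$. Then, for all coefficients $c_v$,

$$\Big\|\sum c_vz_v\Big\|\le\frac{C_1}{\sqrt\nu}\Big\|\sum c_vx_v\Big\|\le\sqrt2\,C_1\Big\|\sum c_vx_v\Big\|_\infty. \tag{2.3}$$

Using these vectors for both rows and columns costs $4\nu$ products.

## 3. Partition problems and amplification

Consider first a bidiagonal matrix, whose graph is a path. Put all rows in one group and all columns in another. Two products determine the matrix, but an entry in the middle is an alternating sum of about $N/2$ computed numbers. The next theorem shows that this example describes all partitions.

A bipartition in the sense of [3] is a map $\phi$ from the vertices to $\{0,1,\dots,K\}$ in which rows and columns use disjoint sets of positive colors. Each positive color gives one 0/1 seed, and color 0 gives none. The map is a *bipartite cyclic coloring* if

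1. no edge has both ends colored 0;
2. the neighbors of each vertex colored 0 have distinct colors;
3. no cycle is two-colored.

It is a *bipartite path coloring* if, in addition, no path with three edges is two-colored.

In a cyclic coloring, an edge $e$ with two positive colors lies in a maximal two-colored tree. Let $\mu(e)$ be the number of vertices in the smaller of the two pieces obtained by deleting $e$ from that tree. Put $\mu(e)=1$ if an end of $e$ has color 0. The following statement is an elementary sharpening of the tree arguments in [2, 3].

**THEOREM 3.1.** *If $\phi$ is a bipartite cyclic coloring, its scheme has $\kappa_\infty=\max_e\mu(e)\le N/2$. Otherwise $\kappa_\infty=\infty$. In particular, $\kappa_\infty=1$ exactly for bipartite path colorings.*

*Proof.* If condition 1, 2, or 3 fails, place alternating entries $\pm1$ on the offending edge, pair of edges, or cycle. All $y_u$ then vanish.

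Suppose the three conditions hold. An entry with an end colored 0 is itself a component of the data. Now let $e$ lie in a two-colored tree $T$, with pieces $T_1,T_2$ and $|T_1|\le|T_2|$. For $u\in T$, the sum $\eta_u$ of the entries on the edges of $T$ at $u$ is a component of $y_u$. With $\sigma_u=1$ for rows and $\sigma_u=-1$ for columns,

$$\sum_{u\in T_1}\sigma_u\eta_u=\pm J_e .$$

This gives $\kappa_\infty\le\max_e\mu(e)$.

For matrices supported on $T$, the map $J\mapsto\eta$ is injective. By dimension, its image is the hyperplane $\sum_{u\in T}\sigma_u\eta_u=0$. Choose $\sigma_u\eta_u=1$ on $T_1$ and $\sigma_u\eta_u=-|T_1|/|T_2|$ on $T_2$. Then $|J_e|=\mu(e)$, and all data are at most 1 in magnitude. A single unit entry shows that $\kappa_\infty\ge1$ in every case. Finally, $\mu\equiv1$ exactly when all the trees are stars. ∎

Thus Theorems 3.1 and 3.2 of [3] identify the partitions with $\kappa_\infty=1$ and with $\kappa_\infty<\infty$. We now allow all schemes and intermediate levels of amplification.

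**DEFINITION 2.** *For $p\in\{2,\infty\}$, let $K_p(N,d,A)$ be the least $K$ such that every pattern with at most $N$ vertices and degeneracy at most $d$ has a scheme with at most $K$ products and $\kappa_p\le A$.*

**THEOREM 3.2 (main theorem).** *There is an absolute constant $C_0$ with the following property. Let $d\ge2$, $N\ge2d$, and $A\ge C_0d$. Put*

$$\ell=\lceil\log N/\log A\rceil,\qquad f=\ell+d\min\{d,\ell\}.$$

*Then:*

1. $K_2(N,d,A)=\Theta(f)$.
2. $K_\infty(N,d,A)=\Omega(f)$ *and* $K_\infty(N,d,A)=O(f\log d)$.
3. *If $\ell\ge d$, then $K_\infty(N,d,A)=\Theta(f)$.*

The proof is completed in section 6.

## 4. Constructing the seeds

Throughout this section, $\mathcal G$ has $N$ vertices and degeneracy at most $d$, where $d\ge2$. We give two constructions. The first treats each row and column separately, and the second uses substitution.

### 4.1. Direct determination

A path coloring can be described by an orientation in which the ends of each directed two-edge path receive different colors, subject to a further condition on outneighbors [1]. We replace different colors by orthogonal vectors, and ask only that the outneighbors of each vertex have well-conditioned vectors.

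**THEOREM 4.1.** *For every integer $q\ge d^2$ there is a scheme with at most $20q$ products and $\kappa_2,\kappa_\infty=O(N^{1/q})$.*

*Proof.* We choose unit vectors $z_v\in\mathbb R^{4q+d^2}$ in the degeneracy order. At most $d^2$ vertices $v'$ are reached from $v$ by a directed path $v\to u\to v'$, and all of them precede $v$. Choose a subspace $L_v$ of dimension $4q$ orthogonal to their vectors, and draw $z_v$ uniformly from the unit sphere of $L_v$.

Let $Z_u$ have as columns the vectors of the outneighbors of $u$, and let $c_u$ list the corresponding entries $J_{uv}$. The vector of every inneighbor of $u$ is orthogonal to the columns of $Z_u$. Therefore

$$\Big\|\sum_{v\in\Gamma(u)}J_{uv}z_v\Big\|\ge\|Z_uc_u\|\ge\sigma_{\min}(Z_u)\,\|c_u\|. \tag{4.1}$$

Fix $u$ with $b\ge1$ outneighbors. Let $\rho_v$ be the distance from column $z_v$ of $Z_u$ to the span of the earlier columns. The product of the singular values of $Z_u$ is $\prod\rho_v$, and their squares sum to $b$. By the arithmetic–geometric mean inequality, the largest $b-1$ of them have product at most $\sqrt e$. Hence

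$$\sigma_{\min}(Z_u)\ge e^{-1/2}\prod_v\rho_v .$$

Condition on all choices preceding $z_v$. The space $L_v$ contains a subspace of dimension $4q-2d$ orthogonal to the earlier columns of $Z_u$. The squared length of the projection of $z_v$ on this subspace has the $\mathrm{Beta}(2q-d,d)$ distribution, and it is at most $\rho_v^2$. Since $d\le q/2$, the conditional expectation satisfies

$$\mathbb E\,\rho_v^{-q}\le\prod_{i=0}^{d-1}\frac{2q-d+i}{3q/2-d+i}\le2^d .$$

Successive conditioning gives $\mathbb E\,(\prod\rho_v)^{-q}\le2^{d^2}\le2^q$. By Markov's inequality,

$$\Pr\Big\{\prod\rho_v<\tfrac12(2N)^{-1/q}\Big\}\le\frac1{2N}.$$

A union bound over $u$, together with $q\ge4$, yields a choice with $\sigma_{\min}(Z_u)\ge\frac14N^{-1/q}$ for every $u$ having an outneighbor.

Every entry of $J$ occurs in exactly one $c_u$. Apply (2.3) with $\nu=4q+d^2\le5q$. Taking maxima in (4.1) bounds $\kappa_\infty$, and summing squares bounds $\kappa_2$. ∎

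### 4.2. Arranging the rows and columns in levels

For substitution we must control how many neighbors a vertex has at each depth below it. Put $k=8d$.

**LEMMA 4.2.** *There is a map $h$ from the vertices to $\{0,1,\dots,\lfloor\log N\rfloor\}$ such that, for every vertex $u$ and integer $t\ge0$, at most $k2^t$ neighbors $v$ of $u$ satisfy $h(v)\ge h(u)-t$.*

*Proof.* Start with $h\equiv0$. While some pair $(u,t)$ violates the conclusion, increase $h(u)$ by one. Write $\omega=2^h$. Immediately after such an increase,

$$\sum_{v\in\Gamma(u)}\min\{\omega(u),\omega(v)\}\ge k2^t\cdot2^{-t-1}\omega(u)=4d\,\omega(u).$$

Raising other vertices preserves this inequality. It therefore holds at all times on the set $P=\{u:h(u)>0\}$. Sum over $P$, and charge each edge to its tail:

$$4d\sum_{u\in P}\omega(u)\le2\sum_{\text{edges }uv}\min\{\omega(u),\omega(v)\}\le2d\sum_u\omega(u)\le2d\Big(N+\sum_{u\in P}\omega(u)\Big).$$

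Thus $\sum_{u\in P}\omega(u)\le N$. No level ever exceeds $\log N$, and the process terminates. ∎

### 4.3. Determination by substitution

We cut the levels into bands of width $w$ and use separate seeds for each band, setting them to zero below the band. Zeroing the seeds on lower layers is also used in [15, Algorithm 2], with fresh seeds for each layer. Here $O(d)$ seeds serve a whole band, and the loss is only $2^{O(w)}$ in the Frobenius norm, apart from one factor $N^{1/k}$.

Fix integers $\tau\ge0$ and $w\ge1$. Let $J^\tau$ consist of the entries $J_{uv}$ with

$$\tau\le\min\{h(u),h(v)\}<\tau+w.$$

Let $|J^\tau|_p$ denote the $\ell_p$ norm of this list of entries. Put $\gamma_2=1$ and $\gamma_\infty=\sqrt k$.

**LEMMA 4.3.** *There are vectors $z_v\in\mathbb R^{8k}$ with $\|z_v\|\le3$ such that, for $p\in\{2,\infty\}$ and all $J$,*

$$|J^\tau|_p\le N^{1/k}\,\gamma_p^{\,w-1}\,2^{20w}\,Y_p .$$

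*Here $Y_p$ is the $\ell_p$ norm of the list $(\|\eta_u\|)_u$, where $\eta_u=\sum_{v\in\Gamma(u)}J_{uv}z_v$.*

*Proof.* Set $z_v=0$ when $h(v)<\tau$. Give every other vertex the *rank* $\min\{h(v)-\tau,w\}$, and call a vertex of rank less than $w$ a *reader*. Let $T_i(u)$ be the set of neighbors of $u$ of rank $i$. By Lemma 4.2, a reader $u$ of rank $j$ satisfies

$$\sum_{i\ge j}|T_i(u)|\le k,\qquad |T_i(u)|\le k2^{j-i}\quad(i\le j). \tag{4.2}$$

*A probability estimate.* Draw vectors independently from the normal distribution with mean zero and covariance $I/(8k)$, conditioned on having norm at most 3. For a set $T$ of at most $k$ vertices, let $Z_T$ be the matrix of their vectors. Given a fixed subspace $F$ of dimension at most $k$ and a number $\beta\ge1$, call $T$ *$(F,\beta)$-good* if

$$\|Z_T\|\le3\beta\qquad\text{and}\qquad\|P_{F^\perp}Z_Tc\|\ge\frac{\|c\|}{7\beta}\quad\text{for all }c,$$

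where $P_{F^\perp}$ is the orthogonal projection onto $F^\perp$. We claim that

$$\Pr\{T\text{ is not }(F,\beta)\text{-good}\}\le4(2\beta)^{-4k}. \tag{4.3}$$

First omit the conditioning. Adding columns and enlarging $F$ make goodness harder, so assume $|T|=\dim F=k$. The first inequality of (F3), with $t=\beta\sqrt{8k}$, shows that the norm bound fails with probability at most $e^{-4k\beta^2}\le(2\beta)^{-4k}$. The second, with $a=7k$, $b=k$, and $t=2\beta$, shows that the lower bound fails with probability at most $(2\beta)^{-6k}$. Here we use $6/(2e\sqrt{56})>1/7$. Conditioning at most $k$ vectors multiplies probabilities by at most $(1-2^{-4k})^{-k}\le2$. This proves (4.3).

*Choosing the vectors.* We proceed from rank $w$ downward. By (4.3) and a union bound, the vectors of rank $w$ can be chosen so that $T_w(u)$ is $(\{0\},N^{1/k})$-good for every reader $u$.

Suppose all ranks above $i<w$ have been fixed. We impose two kinds of requirement on the vectors of rank $i$.

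(a) If $u$ is a reader of rank $i-g$, with $g\ge0$, then $T_i(u)$ is $(F,2^{g/k})$-good. Here $F$ is spanned by the vectors of the neighbors of $u$ of rank greater than $i$.

(b) If $u$ is a reader of rank $j>i$, split $T_i(u)$ in advance into at most $2^{j-i}$ parts of size at most $k$. Each part is $(\{0\},1)$-good.

A vertex $v$ of rank $i$ occurs in at most $k2^g$ requirements of type (a) with a given $g$, and in at most $k$ of type (b). By (4.3), the failure probabilities of the requirements involving $v$ sum to at most

$$\sum_{g\ge0}k2^g\cdot4\cdot2^{-4k-4g}+4k\,2^{-4k}\le9k\,2^{-4k}.$$

Each requirement involves at most $k$ vectors, and $9k^22^{-4k}<1/4$. By (F4), all the requirements can be met.

*Substitution at one reader.* Let $u$ have rank $j$. Write $Z_i=Z_{T_i(u)}$, and let $c_i(u)$ list the entries $J_{uv}$ for $v\in T_i(u)$. Define

$$r^{(i)}=\sum_{i'\ge i}Z_{i'}c_{i'}(u),\qquad r_u=r^{(j)}.$$

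Suppose $i\ge j$ and $T_i(u)$ is nonempty, with goodness parameter $\beta_i$. Projecting away the higher ranks gives $\|c_i(u)\|\le7\beta_i\|r^{(i)}\|$. Consequently,

$$\|r^{(i+1)}\|\le(1+21\beta_i^2)\|r^{(i)}\|\le22\beta_i^2\|r^{(i)}\|.$$

An empty $T_i(u)$ leaves the residual unchanged.

Put $g=i-j$. At most $\min\{k,g+1\}$ of the sets $T_j(u),\dots,T_i(u)$ are nonempty. Those of rank less than $w$ have parameters at most $2^{g/k}$, so the product of the squares of these parameters is at most $4^g$. It follows that

$$\|c_i(u)\|\le2^{7(i-j+1)}\|r_u\|\quad(j\le i<w),\qquad
\|c_w(u)\|\le N^{1/k}2^{7(w-j+1)}\|r_u\|. \tag{4.4}$$

For $i<j$, requirement (b) gives $\|Z_i\|\le3\cdot2^{(j-i)/2}$. Therefore

$$\|r_u\|\le\|\eta_u\|+\sum_{i<j}3\cdot2^{(j-i)/2}\|c_i(u)\|. \tag{4.5}$$

*Propagation between ranks.* Let $R_j$ be the $\ell_p$ norm of the numbers $\|r_u\|$ over the readers of rank $j$. For $t\ge1$, apply (4.4) at the lower end of each edge between ranks $j-t$ and $j$. The entries on these edges have $\ell_p$ norm at most $2^{7(t+1)}R_{j-t}$.

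For $p=2$, this bounds the $\ell_2$ norm of the numbers $\|c_{j-t}(u)\|$ over the readers $u$ of rank $j$. For $p=\infty$, by (4.2), their maximum is bounded after multiplication by $\sqrt{k2^t}$. In both cases (4.5) yields

$$R_j\le Y_p+\gamma_p\sum_{t=1}^{j}3\cdot2^t\,2^{7(t+1)}R_{j-t}\le Y_p+\gamma_p\sum_{t=1}^{j}2^{17t}R_{j-t}.$$

Since $\sum_{t\ge1}4^{-t}=1/3$, induction gives $R_j\le(2^{19}\gamma_p)^jY_p$.

Now let $j\le i\le w$ and $j<w$. By (4.4), the entries between ranks $j$ and $i$ have $\ell_p$ norm at most

$$N^{1/k}2^{7(w-j+1)}(2^{19}\gamma_p)^jY_p\le N^{1/k}\gamma_p^{\,w-1}2^{19w}Y_p .$$

There are at most $4^w$ such pairs $(j,i)$, and they cover $J^\tau$. The lemma follows. ∎

**THEOREM 4.4.** *Let $s$ be an integer with $1\le s\le d$.*

1. *Some scheme with $O(ds)$ products has $\kappa_2=O(\sqrt s\,N^{1/s})$.*
2. *Some scheme with $O(d\min\{s\log d,\log N\})$ products has $\kappa_\infty=O(N^{1/s})$.*

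*Proof.* Apply Lemma 4.3 for $\tau=0,w,2w,\dots$ up to $\log N$. There are $B=\lfloor(\log N)/w\rfloor+1$ bands, and the lists $J^\tau$ partition the entries of $J$. For each band, apply (2.3) to the vectors $z_v/3$, and then concatenate the resulting seeds. The scheme has $K=32kB$ products. Taking maxima over the bands, or summing squares, gives

$$\kappa_\infty=O\big(N^{1/k}k^{(w-1)/2}2^{20w}\big),\qquad\kappa_2=O\big(\sqrt B\,N^{1/k}2^{20w}\big).$$

Note that $N^{1/k}\le N^{1/(8s)}$.

For part 1, take $w=1+\lfloor(\log N)/(40s)\rfloor$. Then $B\le40s+1$ and $2^{20w}\le2^{20}N^{1/(2s)}$.

For part 2, take $w=1+\lfloor(\log N)/(40s\log k)\rfloor$. Then $B\le1+\min\{40s\log k,\log N\}$. Since $k\ge16$, we also have $(2^{20}\sqrt k)^{w-1}\le k^{6(w-1)}\le N^{1/(2s)}$. ∎

## 5. Limits on performance

Both lower bounds exhibit a matrix with a large entry and very small data. By (2.2), a matrix satisfying

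$$\Big(\sum_u\|y_u\|_\infty^2\Big)^{1/2}<\frac1A\max_{uv}|J_{uv}| \tag{5.1}$$

proves that $\kappa_2>A$ and $\kappa_\infty>A$. We pad seed vectors with zeros so that every $x_v$ lies in $[-1,1]^K$. Throughout the section, $A\ge2$ and $a=\lceil A\rceil$.

### 5.1. Two nonzeros per row

The first pattern is a multiply subdivided complete graph, a classical example in acyclic coloring [11].

**LEMMA 5.1.** *For every integer $t\ge2$ there is a pattern of degeneracy at most 2, with at most $t^3$ vertices, on which every scheme with $\min\{\kappa_2,\kappa_\infty\}\le A$ has $K\ge\log t/\log(6a)$. Every bipartite cyclic coloring of this pattern uses at least $t-1$ positive colors.*

*Proof.* Take $t$ columns. For each pair of columns, take $t$ rows supported on that pair.

Suppose $t>(6a)^K$, and divide $[-1,1]^K$ into $(6a)^K$ cubes of side $1/(3a)$. Two columns have seed vectors in the same cube. Among the $t$ rows supported on these columns, two also have vectors in a common cube. On this 2-by-2 submatrix put

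$$\begin{pmatrix}1&-1\\-1&1\end{pmatrix},$$

and put zeros elsewhere. At most four vectors $y_u$ are nonzero, and each has $\|y_u\|_\infty\le1/(3a)$. Thus (5.1) holds.

A bipartition with $K\le t-2$ positive colors gives at most $t-1$ different seed vectors. We can then choose the two columns, and the two rows, to have equal vectors. The same matrix has zero data, so by Theorem 3.1 the coloring is not cyclic. ∎

### 5.2. Nested blocks

The second pattern is modeled on the recursive graphs that force quadratically many colors in star colorings of bounded treewidth [1]. For real seeds, repeated colors are replaced by the following standard observation on leverage scores.

**LEMMA 5.2.** *Given $\xi_1,\dots,\xi_D\in\mathbb R^\nu$, there are an index $j$ and numbers $\alpha_1,\dots,\alpha_D$ such that*

$$\xi_j=\sum_i\alpha_i\xi_i,\qquad\sum_i\alpha_i^2=\alpha_j\le\nu/D .$$

*Proof.* Let $X$ have columns $\xi_i$, and let $P$ be the orthogonal projection onto its row space. Then $X=XP$ and $\operatorname{tr}P\le\nu$. Choose $j$ with $P_{jj}\le\nu/D$, and put $\alpha_i=P_{ij}$. ∎

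**LEMMA 5.3.** *Let $d\ge2$, $1\le s\le d$, and $D=(4ad)^9$. There is a pattern of degeneracy at most $d$, with at most $D^{2s}$ vertices, on which every scheme with $\min\{\kappa_2,\kappa_\infty\}\le A$ has $K>sd/2$.*

*Proof.* Build a rooted tree whose nodes are alternately *blocks* and rows. Each block consists of $d$ columns; write $(B,b)$ for column $b$ of block $B$. The root is a block of generation 1. Every block has $D$ rows as children. Each child of a block of generation $i<s$ has $D$ blocks of generation $i+1$ as children.

In the pattern, join each row to all columns of its parent block and to all columns of its descendant blocks. If vertices are ordered by depth in the tree, a row has $d$ earlier neighbors and a column has at most $s-1$. The number of vertices is

$$\sum_{i=1}^s(d+D)D^{2i-2}\le D^{2s}.$$

Suppose a scheme has $1\le K\le sd/2$. We choose a path $B_1,r_1,B_2,r_2,\dots,B_s,r_s$ from the root. Given $B_i$, Lemma 5.2 supplies a child $r_i$ with

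$$x_{r_i}=\sum_r\alpha_rx_r,\qquad\sum_r\alpha_r^2=\alpha_{r_i}\le K/D, \tag{5.2}$$

where $r$ ranges over the children of $B_i$. Given $r_i$ with $i<s$, apply Lemma 5.2 to its child blocks, each represented by the concatenation of its $d$ seed vectors. This supplies $B_{i+1}$ with

$$x_{(B_{i+1},b)}=\sum_B\alpha_B\,x_{(B,b)}\quad(1\le b\le d),\qquad\sum_B\alpha_B^2\le dK/D, \tag{5.3}$$

where $B$ ranges over the children of $r_i$.

We next find an approximate dependence with integer coefficients. Put $\nu=sd$, $\delta=1/(4a)$, and $\Lambda=8a\nu$. Form all combinations of the $\nu$ vectors $x_{(B_j,b)}$ with coefficients in $\{0,\dots,\Lambda\}$. They lie in $[-\nu\Lambda,\nu\Lambda]^K$, which is a union of $\Lambda^{2K}$ cubes of side $\delta$. Since $(\Lambda+1)^\nu>\Lambda^{2K}$, two combinations lie in the same cube. Their difference gives integers $c_{jb}$, not all zero, with

$$|c_{jb}|\le\Lambda,\qquad\|e\|_\infty\le\delta,\qquad\text{where } e=\sum_{j,b}c_{jb}\,x_{(B_j,b)} .$$

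Let $i$ be the first index for which some $c_{ib}$ is nonzero. Define $J$ by

$$J_{r,(B_i,b)}=c_{ib}\,(\mathbf 1_{r=r_i}-\alpha_r)\qquad\text{for the children $r$ of $B_i$},$$

$$J_{r_i,(B,b)}=c_{jb}\,\alpha_B\qquad\text{for $j>i$ and the children $B$ of $r_{j-1}$},$$

and set all other entries to zero. All these positions belong to the pattern. By integrality and (5.2), some entry in row $r_i$ has magnitude at least $1-K/D\ge1/2$.

The data vanish at the columns of $B_i$, by (5.2). At a child $r$ of $B_i$, equation (5.3) gives

$$y_r=\mathbf 1_{r=r_i}\,e-\alpha_r\sum_bc_{ib}\,x_{(B_i,b)} .$$

At a column $(B,b)$, where $B$ is a child of $r_{j-1}$ and $j>i$, we have $y_{(B,b)}=c_{jb}\alpha_Bx_{r_i}$. All other data are zero. Hence

$$\Big(\sum_u\|y_u\|_\infty^2\Big)^{1/2}\le\delta+d\Lambda\sqrt{K/D}+d\Lambda\sqrt{sK/D}\le\frac1{4a}+\frac{16a\,d^{9/2}}{\sqrt D}<\frac1{2a}.$$

Here we used $\Lambda\le8ad^2$ and $sK\le d^3$. Thus (5.1) holds. ∎

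**THEOREM 5.4.** *For $d\ge2$, $N\ge2d$, $A\ge2$, and $p\in\{2,\infty\}$,*

$$K_p(N,d,A)=\Omega\Big(\frac{\log N}{\log A}+d\min\Big\{d,\ 1+\frac{\log N}{\log(Ad)}\Big\}\Big).$$

*Proof.* The dense $d$-by-$d$ pattern and (F1) give $K_p\ge d$. If $N\ge8$, Lemma 5.1 with $t=\lfloor N^{1/3}\rfloor$ gives $K_p=\Omega(\log N/\log A)$. For $N<8$ this already follows from $K_p\ge d$. Finally, put

$$s=\min\Big\{d,\Big\lfloor\frac{\log N}{18\log(4ad)}\Big\rfloor\Big\}.$$

If $s\ge1$, Lemma 5.3 gives $K_p>sd/2$. Since $\log(4ad)\le3\log(Ad)$, the three bounds together prove the theorem. ∎

## 6. Cost and roundoff

*Proof of Theorem 3.2.* Since $A\ge d$, we have $\log(Ad)\le2\log A$. The lower bounds therefore follow from Theorem 5.4.

For the upper bounds put $s=2\ell$, so that $N^{1/s}\le\sqrt A$.

If $s\ge d$, apply Theorem 4.1 with $q=\max\{d^2,s\}=O(f)$. Both amplifications are $O(\sqrt A)$, and hence at most $A$ when $C_0$ is large enough. This case includes $\ell\ge d$.

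If $s<d$, apply Theorem 4.4. With $O(ds)=O(f)$ products we obtain $\kappa_2=O(\sqrt{dA})$. With $O(f\log d)$ products we obtain $\kappa_\infty=O(\sqrt A)$. Both are at most $A$ when $A\ge C_0d$ and $C_0$ is large enough. ∎

The following consequences concern entrywise errors, the measure used in [3].

**COROLLARY 6.1.** *Let $d\ge2$.*

1. *For every integer $s\ge1$, every pattern with $N$ vertices and degeneracy at most $d$ has a scheme with $O(ds)$ products and $\kappa_\infty=O(\sqrt s\,N^{1/2+1/s})$.*
2. *Every such pattern has a scheme with $O(\min\{d^2+\log N,\ d\log N\})$ products and $\kappa_\infty=O(1)$. If $d\log d\le\log N$, this number of products is optimal in the worst case, up to a factor depending only on the constant bounding $\kappa_\infty$.*
3. *For every $b\ge1$ there is a $c_b>0$ such that, whenever $N^{c_b}\ge2d$, some pattern with at most $N$ vertices and degeneracy at most $d$ has $\kappa_\infty>N^{c_b}/d$ for every scheme with at most $bd$ products.*

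*Proof.* For part 1, use Theorem 4.4 if $s\le d$, and Theorem 4.1 with $q=\max\{d^2,s\}$ otherwise. Then apply (2.2).

For part 2, use Theorem 4.1 with $q=\max\{d^2,\lceil\log N\rceil\}$ if $d<\log N$. Otherwise use part 2 of Theorem 4.4 with $s=\lceil\log N\rceil$. Optimality follows from Theorem 5.4 with $A$ constant.

For part 3, take $c_b\le1$ and $A=N^{c_b}/d$ in Theorem 5.4. The lower bound becomes $\Omega(1/c_b+d\min\{d,1/c_b\})$, which is $\Omega(d/\sqrt{c_b})$. This exceeds $bd$ when $c_b$ is small enough. ∎

By (F1), every cyclic coloring uses at least as many colors as the degeneracy. Part 1 with $s=4$ therefore reduces the bound $N/2$ of [3] to $O(N^{3/4})$ on every pattern, using at most a constant multiple of the products needed by an optimal cyclic coloring. On the patterns of Lemma 5.1, every partition needs $\Omega(N^{1/3})$ products, whereas part 2 achieves constant amplification with $O(\log N)$ products.

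## 7. Concluding remarks

The path and cyclic colorings of [3] are the partitions with amplification one and with finite amplification. Once general seeds are admitted, the worst-case cost of amplification $A\ge C_0d$ depends on $N$ and $A$ only through $\ell$, up to constant factors in the Frobenius norm. The cost is of order $d\ell$ until $\ell$ reaches $d$. It stays at order $d^2$ until $\ell$ reaches $d^2$, and thereafter it is of order $\ell$.

Two gaps remain. For entrywise errors and $\ell<d$, our bounds differ by a factor $O(\log d)$, which comes from the factor $\gamma_\infty$ in Lemma 4.3. We have also not determined the whole trade-off for $A<C_0d$, although Theorems 4.1, 4.4, and 5.4 give bounds in that range.

The upper bounds apply to every pattern, while the lower bounds concern the worst pattern of a given size and degeneracy. We have not optimized the constants or carried out numerical experiments. The seeds depend only on the pattern, so they need be chosen only once for a sequence of Jacobian evaluations.
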